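\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Rate--distortion functions for networked data]{Rate--Distortion Functions for Networked Data Structures: a Characterization on Compact Intervals}
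\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}{\bf Abstract.}
A sparse coloured random graph with rational parameters is to be reproduced by a graph of bounded degree. Distortion is the average, over the vertices, of a finite table of rational numbers comparing the two neighbourhoods of a vertex. We determine which curves occur as rate--distortion functions, at rates strictly between zero and the entropy of the source's vertex descriptor. A function on an open interval agrees with such a rate--distortion function on each compact subinterval if and only if it is convex, strictly decreasing, has a locally Lipschitz derivative, and is locally computable from above. The degree bound and the table, whose entries may be negative, depend on the function and the subinterval. The table need only read the degree and the number of triangles of each reproduced vertex. In particular, the optimal exponent in the lossy asymptotic equipartition property can be non-computable for one fixed source and table.
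\end{quote}

\section{Introduction}

Let $x$ be a networked data structure on $n$ vertices, drawn from a sparse coloured random graph. We wish to replace it by a graph $y$ from a small codebook, the loss being measured by comparing what each vertex sees in $x$ and in $y$. Doku-Amponsah \cite{DA} posed this problem for a vertex that sees its own colour and the number of its neighbours of each colour. For codewords drawn from a coloured random graph he stated a lossy asymptotic equipartition property (AEP), in the sense of Dembo and Kontoyiannis \cite{DK}, whose exponent is an infimum of relative entropies. Behind that work is the question of how far Shannon's theory extends to networks, and what the trade-off between rate and distortion can look like there.

We answer this question for reproductions of bounded degree, on compact intervals on which the rate is neither zero nor maximal. A lossy AEP and a coding theorem hold for neighbourhoods of any fixed radius (Theorem~\ref{aep}). The rate--distortion function is convex and strictly decreasing, has a Lipschitz derivative, and can be approximated from above by an algorithm. Our main result, Theorem~\ref{main}, is that it obeys no other law. Every curve with these properties occurs exactly, for any given source of sufficient entropy and some finite table of signed rational numbers. It suffices that the table reads two familiar statistics of the reproduced vertex, its degree and its local clustering. We illustrate this with the metabolic network model of \cite{DA}.

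For lossless compression of locally tree-like graphs, the entropy was identified by Bordenave and Caputo \cite{BC} and attained universally by Delgosha and Anantharam \cite{DeA}. Lossy compression under distortions that count wrong edges is studied in \cite{BS,WVCB}. The work closest to our method concerns the local statistics of finite graphs. Harangi \cite{Ha} determined the possible densities of triangles and squares in regular graphs. Cs\'oka \cite{Cs} showed that it is undecidable whether the density of given neighbourhoods can tend to zero. Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}, building on \cite{JNVWY}, showed that no algorithm approximates the optimum of a local function given as input.

These undecidability theorems concern families of problems, and do not say which values or curves a single problem can have. Our main step, Theorem~\ref{cost}, realizes any convex Lipschitz function on a simplex that is computable from above as the exact extremal function of one finite table. The difficulty is that a bounded table cannot forbid anything. A graph may break the intended rules at a few vertices, so the gain from doing so must be at most linear in the number of violations.

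The form of the answer, and the idea of making the density of a marker obey a hierarchy of computations, come from the characterization of entropies of shifts of finite type by Hochman and Meyerovitch \cite{HM}. For universality in dense graph limits see \cite{CKM}. Our proofs use the main theorem of \cite{BCV}, Shamir's theorem \cite{Sh} and a theorem of de la Salle \cite{dlS}, each stated where it is needed.

Section~2 gives the main result and the application. Section~3 states the two theorems on finite graphs on which it rests, and reduces all local statistics to degrees and triangles. Section~4 contains the remaining proofs.

\section{Rate--Distortion Functions for Coloured Random Graphs}

\subsection{Main Result}

Logarithms are natural, and $\cM(\cA)$ is the set of probability measures on a finite set $\cA$. Fix a finite set of colours, a positive probability vector $\sigma$ on it, and a symmetric non-negative matrix $\pi$, both rational. The source $X$ is the graph on $V=\{1,\dots,n\}$ whose vertices receive independent colours of law $\sigma$, and in which vertices of colours $a,b$ are joined independently with probability $\min\{1,\pi(a,b)/(n\sigma(a)\sigma(b))\}$.

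A \emph{source descriptor} $\alpha_x(v)$ is a function of the rooted coloured ball of a fixed radius around $v$, with values in a finite set $\cA$, which is constant outside a finite set of balls. Examples are the colour and the truncated degree. Since $X$ converges locally to a multitype Poisson Galton--Watson tree, the empirical law of $(\alpha_X(v))_{v\in V}$ converges in probability to a computable $p\in\cM(\cA)$. We assume that all entries of $p$ are positive, and write $H(p)$ for its entropy. These facts and the exchangeability of $(\alpha_X(v))_{v\in V}$ are all that we use about the source.

A \emph{local distortion measure} consists of the following data:
\begin{itemize}
\item a degree bound $\Delta$ and a finite set of colours; the simple graphs with these colours and with degrees at most $\Delta$ are called \emph{admissible};
\item a descriptor $\beta_y(v)$ with values in a finite set $\cB$, depending on the rooted ball of a fixed radius around $v$ in the admissible graph $y$;
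\item a table $\rho:\cA\times\cB\to\Q$.
\end{itemize}
It is a \emph{clustering distortion measure} if there is one colour and $\beta_y(v)$ is the \emph{clustering descriptor}, the pair formed by the degree of $v$ and the number of triangles containing $v$. We allow negative entries in $\rho$. Adding a constant removes them and only translates the distortion axis. For admissible $y$ on $V$ put
\[
\rho^{(n)}(x,y)=\frac1n\sum_{v\in V}\rho\big(\alpha_x(v),\beta_y(v)\big),\qquad B(x,d)=\{y:\rho^{(n)}(x,y)\le d\}.
\]
The \emph{rate--distortion function} $R(d)$ is the infimum of $\limsup\frac1n\log|\mathcal C_n|$ over all sequences of sets $\mathcal C_n$ of admissible graphs on $V$ with $\limsup\E\min_{y\in\mathcal C_n}\rho^{(n)}(X,y)\le d$.

A continuous function $f$ on a simplex, or on a compact interval with rational endpoints, is \emph{upper semicomputable} if an algorithm lists the pairs $(x,c)$ of rational points and rational numbers with $f(x)<c$. The same term is used for a single real number.

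\begin{theorem}\label{main}
Fix a source and a source descriptor as above. Let $O$ be an open interval and let $f:O\to(0,H(p))$. The following are equivalent.
\begin{itemize}
\item[(a)] For every compact interval $J\subset O$ there is a local distortion measure with $R=f$ on $J$.
\item[(b)] For every compact interval $J\subset O$ there is a clustering distortion measure with $R=f$ on $J$.
\item[(c)] The function $f$ is convex, strictly decreasing and differentiable, $f'$ is locally Lipschitz, and $f$ is upper semicomputable on every compact subinterval with rational endpoints.
\end{itemize}
\end{theorem}

The next theorem, which follows from the method of types, identifies $R$ with the optimal exponent in the lossy AEP. Let $\cS\subset\cM(\cB)$ be the closure of the set of empirical laws of $\beta_y$ over all finite admissible graphs $y$. For $\nu\in\cM(\cA\times\cB)$ with marginals $\nu_1,\nu_2$, let $I(\nu)=H(\nu\,\|\,\nu_1\otimes\nu_2)$. Call $\nu$ \emph{feasible} if $\nu_1=p$ and $\nu_2\in\cS$, and let $d_{\min}$ be the least value of $\langle\rho,\nu\rangle$ for feasible $\nu$.

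\begin{theorem}\label{aep}
For every local distortion measure,
\begin{equation}\label{formula}
R(d)=\min\{I(\nu):\nu\text{ feasible},\ \langle\rho,\nu\rangle\le d\},
\end{equation}
with $\min\emptyset=\infty$. Let $d>d_{\min}$. For any laws $Q_n$ on admissible graphs and any $\eps>0$, we have $-\frac1n\log Q_n(B(X,d))\ge R(d)-\eps$ with probability tending to one. For suitable laws $Q_n$,
\[
-\tfrac1n\log Q_n(B(X,d))\longrightarrow R(d)\quad\text{in probability.}
\]
\end{theorem}

\subsection{Application}

{\bf Metabolic network.} As in \cite{DA}, let the colours be \emph{substrate} and \emph{product}. Take them equally likely, and let the source descriptor be the colour, so that $H(p)=\log2$.

Suppose first that a reproduced vertex is described as in \cite{DA}, by its colour and its numbers of neighbours of each colour. Then $\cS$ is the polytope of laws giving equal mean numbers of $(a,b)$- and $(b,a)$-half-edges for all colours $a,b$, because a large even multiple of any rational law of this kind is graphical. So \eqref{formula} is an explicit finite convex programme.

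Now let triangles be counted. Let $\xi=1-\sum2^{-i}$, the sum being over those $i\ge1$ for which the $i$th Turing machine halts. This number is upper semicomputable and not computable. Theorem~\ref{main}, with $O=(-\frac12,1)$, gives one clustering distortion measure for which
\[
R(d)=\tfrac14(1+\xi-d),\qquad 0\le d\le\tfrac12 .
\]
Thus $R(d)$ is non-computable at every rational $d$ in this range. For such $d$, the least rate $R_n(d)$ of a codebook on $n$ vertices with expected distortion at most $d$ can be found by exhaustive search. It tends to $R(d)$ by the proof of Theorem~\ref{aep}. Hence no computable function of $\eps$ bounds the size of network beyond which $|R_n(d)-R(d)|\le\eps$.

\section{Prescribed Local Statistics for Finite Graphs}

The implication from (c) to (b) rests on the following theorem.

\begin{theorem}\label{cost}
Let $\cL$ be a finite set of letters, and let $\phi:\cM(\cL)\to\R$ be convex, Lipschitz and upper semicomputable. There are a degree bound $\Delta$ and an assignment of a letter and a rational cost to each value of the clustering descriptor with the following properties. Write $q_y$ for the empirical law of the letters and $c_y$ for the average cost in a finite graph $y$ with degrees at most $\Delta$. Then
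\begin{itemize}
\item[(i)] $c_y\ge\phi(q_y)$ for every such $y$;
\item[(ii)] for every $q\in\cM(\cL)$, the point $(q,\phi(q))$ is a limit of points $(q_y,c_y)$.
\end{itemize}
\end{theorem}

With one letter, this shows that the extremal constants $\inf_yc_y$ are exactly the upper semicomputable numbers.

The proof uses a quantitative form of the subgroup tests of \cite{BCLV}. A \emph{test} is a list of non-empty words $w_1,\dots,w_T$ in three generators and their inverses, together with a Boolean circuit with $T$ inputs. Let the generators act by partial injections on a finite non-empty set $\Omega$. A point $\omega$ \emph{passes} if every $w_i\omega$ is defined and the circuit accepts the bits $\one\{w_i\omega=\omega\}$. We write $|M|$ for the description length of a Turing machine $M$.

\begin{theorem}\label{test}
There are a polynomial $P$ and a polynomial-time algorithm that turns a Turing machine $M$ into a test with the following properties. If $M$ halts, there is an action by permutations in which every point passes. If $M$ does not halt, then in every action by partial injections at least a fraction $1/P(|M|)$ of the points fail.
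\end{theorem}

The tests in \cite{BCLV} have a generator for each answer bit of each question of a game, and there may be exponentially many questions. We need both the size and the inverse gap to be polynomial. The recent preprint \cite{LIN} obtains games of polynomial size and may offer another route to Theorem~\ref{test}; we do not use it.

We first show that degrees and triangles can express all local statistics. A \emph{structure} is a finite set with a colouring and a family of partial injections, called \emph{arrows}. The colours and the names of the arrows come from fixed finite sets. The arrows define a graph distance, and the $r$-ball of a point is the rooted substructure induced on the points within distance $r$. Fix $r\ge1$. Let $n_S$ be the vector that counts the points of $S$ with each possible $r$-ball.

\begin{lemma}\label{triangles}
There are integers $\Delta,\kappa\ge1$ and an assignment of an $r$-ball and a rational weight to each value of the clustering descriptor with the following properties. For a graph $y$ with degrees at most $\Delta$, let $n_y$ count the vertices assigned each ball, and let $w(y)$ be the total weight.
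\begin{itemize}
\item[(i)] For every sufficiently large structure $S$ there is such a $y$ with $n_y=\kappa n_S$ and $w(y)=0$.
\item[(ii)] For every such $y$ there is a structure $S$, possibly empty, with $|n_y-\kappa n_S|_1\le w(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: frames.} Let $D\ge2$ exceed the size of every $r$-ball. A \emph{frame} of $S$ is an oriented simple graph on $S$ in which distinct points at $S$-distance at most $r$ are adjacent, all out-degrees equal $D$, and all in-degrees are at most $3D$. Its vertices carry names from a fixed finite set, distinct within frame distance $3$. Every large $S$ has a frame. Indeed, orient the required edges arbitrarily and add outgoing edges greedily, noting that at most a third of the points can have in-degree $3D$. Then choose the names greedily.

The \emph{card} of $v$ is the restriction of the frame, the names and the structure to $v$ and its frame neighbours, rooted at $v$. It contains the $r$-ball of $v$. The \emph{kind} of an edge is the ordered pair of the cards of its endpoints. Each kind has two \emph{ends}, its tail and its head. The \emph{type} $\tau$ of a vertex is the set of ends at it; these are distinct, since its neighbours have distinct names. We consider only the finitely many kinds and types that occur in some frame. A type determines the card, and $2\le|\tau|\le4D$.

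\emph{Step 2: the graph.} Put $b=4D+2$, assign distinct powers $s_e\in\{b,b^2,\dots\}$ to the ends $e$, and let $s=2\max s_e$. Take $m$ sufficiently large in terms of $D$ and $s$, and put $\Delta=4Dm$. For each frame edge $uv$, with end $e$ at $u$ and end $e'$ at $v$, add a clique of $m-2$ \emph{inner} vertices. Join $u$ to all but $s_e$ of them, and join $v$ to all but $s_{e'}$ of them, the two omitted sets being disjoint. Keep the edge $uv$, and forget all orientations and labels. This is the graph $y$ of (i).

For a vertex of degree $k$ in $t$ triangles, $\bar t=\binom k2-t$ is the number of non-adjacent pairs of neighbours. Three sorts of descriptor occur:
\begin{itemize}
\item \emph{cores}, with $k=m-1$ and $\bar t=s_e+s_{e'}$ for the two ends of a kind;
\item \emph{tips}, with $k=m-2$ and $\bar t=s_e$ for an end $e$;
\item \emph{ports}, with $k=\sum_{e\in\tau}(m-1-s_e)>m$ and with $t$ determined by the type $\tau$.
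\end{itemize}
The descriptor determines the kind of a core or tip, and the type of a port. Assign to a port the ball on its card, and to a core or tip the ball on the tail card of its kind. Then $n_y=\kappa n_S$ with $\kappa=1+D(m-2)$. All other descriptors are \emph{illegal}, and are assigned any ball.

Now let $y$ be any graph with degrees at most $\Delta$, and classify its vertices by their descriptors. A \emph{block} is an induced copy of one of the $m$-vertex graphs just described, in which $u,v$ are ports and the inner vertices have no further neighbours. Different blocks have disjoint sets of inner vertices.

\emph{Step 3: a core with no illegal neighbour and at most two port neighbours lies in a block.} Let $N$ be the closed neighbourhood of such a core $v$, and let $F$ be the complement of the graph induced on $N$. Then $|N|=m$, and $F$ has $\bar t(v)=s_e+s_{e'}\le s$ edges. At least $m-2s-2$ non-ports are isolated in $F$. Having degree at most $m-1$, they have no neighbour outside $N$. So a non-port in $N$ with a neighbour outside $N$ would have $\bar t\ge m-2s-2>s$, which is impossible. Hence the cores in $N$ have $F$-degree $0$ and the tips have $F$-degree $1$.

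A tip with $F$-neighbour $z$ has $\bar t=\bar t(v)-\deg_Fz$. Thus $b$ divides $\deg_Fz$, so $z$ is a port, and some edges of $F$ avoid $z$. Since $F$ has more than one edge, $N$ contains a tip. It follows that $N$ contains two ports $z,z'$, each $F$-adjacent to a tip. Counting the edges of $F$ modulo $b$ shows that $zz'\notin F$. The values of $\bar t$ at the tips are now $\deg_Fz$ and $\deg_Fz'$. These are therefore powers of $b$ with sum $s_e+s_{e'}$, so they are $s_e$ and $s_{e'}$. Thus $N$ is a block.

\emph{Step 4: the weights.} Give a core the mass $\mu=1/(m-2-\bar t)$, so that the cores of a block have total mass $1$. Let $w_0$ be the number of illegal vertices, and put
\[
w_1=\sum_{\rm ports}\frac{|\tau|}2-\sum_{\rm cores}\mu,\qquad
w_2=\#\{{\rm tips}\}-\sum_{\rm cores}\mu\bar t,\qquad
w_3=\sum_{\rm cores}\mu\bar t-\sum_{\rm ports}\sum_{e\in\tau}s_e .
\]
These are sums of functions of the descriptor, and they vanish on the graphs of Step~2.

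Let each core without illegal neighbours divide its mass equally among its port neighbours. Consider a port of type $\tau$ lying in $j$ blocks. Its degree forces $j\le|\tau|$. It receives $j/2$ from these blocks, and has at most $(|\tau|-j)m+4D(s+2)$ neighbours besides their inner vertices. By Step~3, each of these sends it at most $1/(3(m-2-s))$. If $j<|\tau|$, call the port \emph{deficient}; for large $m$ it receives at most $|\tau|/2-1/10$. If $j=|\tau|$, none of the other neighbours is a core, since such a core would share with the port at least $m-2-s$ neighbours that are not inner vertices of its blocks. Therefore
\[
w_1\ge\tfrac1{10}\#\{\text{deficient ports}\}-O(w_0),
\]
and every core outside the blocks is adjacent to an illegal vertex or a deficient port. Up to an error bounded by a multiple of the number of such cores, $w_2$ counts the tips outside the blocks.

Suppose that a non-deficient port occupies the ends $e_1,\dots,e_{|\tau|}$ of its blocks. Its degree is at least $\sum_i(m-2-s_{e_i})$, so $\sum_is_{e_i}-\sum_{e\in\tau}s_e\ge-|\tau|>-b$. This difference is a multiple of $b$, hence non-negative. By uniqueness of expansions in base $b$, it vanishes only if the $e_i$ are exactly the elements of $\tau$. The sum of these differences is $w_3$, up to errors already controlled.

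Call a vertex \emph{exceptional} if it is illegal, or a core or tip outside the blocks, or a port that does not occupy exactly the ends in its type. We have shown that, for rational $C_0\gg C_1\gg C_2\gg C_3>0$, the sum $w=\sum C_iw_i$ is at least any prescribed multiple of the number of exceptional vertices.

\emph{Step 5: recovering a structure.} Let $S$ consist of the ports with no exceptional vertex within distance $1$. The partners of such a port $v$ in its blocks have the cards prescribed by its type $\tau$. They have distinct names, so by the value of its degree they are all its port neighbours. Subtracting the triangles inside blocks, we see that $v$ lies in as many triangles of ports as its card shows. Define colours and arrows on $S$ by reading the cards. The two cards of a kind agree about the arrows between their roots, so the arrows are partial injections.

Suppose that $v$ has no exceptional vertex within distance $3$. Take a frame in which $\tau$ occurs, at a point $v_0$. Each port neighbour $u$ of $v$ has the card of the neighbour $u_0$ of $v_0$ with the same name. If two such ports $u,u'$ are adjacent, then $u_0$ has a neighbour with the name of $u_0'$. That neighbour is within distance $3$ of $u'_0$, so it is $u'_0$. Thus every edge between port neighbours of $v$ appears on its card, and the triangle count gives the converse. The arrows also agree with the card, and a point at distance less than $r$ from $v_0$ has all its arrows on the card. So the $r$-ball of $v$ in $S$ is the assigned one.

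Each such $v$, with the inner vertices of its $D$ outgoing blocks, accounts for $\kappa$ vertices assigned that ball. All remaining vertices are within bounded distance of exceptional ones. This proves (ii).
\end{proof}

\section{Proof of Theorems~\ref{main}, \ref{aep}, \ref{cost} and \ref{test}}

\subsection{Proof of Theorem~\ref{test}}

In this subsection, polynomial means polynomial in $|M|$. A \emph{wide test} has polynomially many generators, which act by permutations, and a list of words $w_i$ computed from $M$ in polynomial time. Each point also carries a label of polynomial length. The verdict at $\omega$ is computed in polynomial \emph{space} from $M$, the labels of the points $w_i\omega$, and the bits $\one\{w_i\omega=\omega\}$.

\begin{lemma}\label{wide}
It suffices to prove Theorem~\ref{test} for wide tests.
\end{lemma}

\begin{proof}
We make three reductions. Each preserves the existence of an action in which all points pass, and loses at most a polynomial factor in the least fraction of failures.

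\emph{From space to time.} By \cite{Sh}, every statement decidable in polynomial space has a polynomial-time public-coin interactive proof, in which true statements are always accepted and false ones with probability at most $\frac12$. Arrange it in $T$ rounds, each consisting of a message and one coin. Add to each label a \emph{record} of the data on which the verdict depends, and a transcript of a proof that this record is accepted. Add generators $C_1,\dots,C_T$. A point $\omega$ now passes if its record is truthful, its transcript is accepted, and each $C_i\omega$ has the same record, the same transcript before the $i$th coin, and the opposite $i$th coin. An action on $\Omega$ without failures gives one on $\Omega\times\{0,1\}^T$.

Suppose that a fraction $\eps$ of the points fail the new test. Choose $\omega_0$ uniformly and define a prover as follows. In round $i$ it sends the $i$th message of $\omega_{i-1}$. It sets $\omega_i=\omega_{i-1}$ if the verifier's coin equals the $i$th coin of $\omega_{i-1}$, and $\omega_i=C_i\omega_{i-1}$ otherwise. Each $\omega_i$ is uniform. If all of them pass, the conversation is the transcript of $\omega_T$ and is accepted. So the record of $\omega_0$ is a rejected one with probability at most $2(T+1)\eps$, and at most a fraction $(2T+3)\eps$ of the points fail the old test.

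\emph{Removing labels.} For each label bit add a generator, and read the bit from whether this generator fixes the point. Any labelling is obtained in this way on $\Omega\times\{0,1\}$.

\emph{Three generators.} Given $g_1,\dots,g_T$ on $\Omega$, with $T\ge2$, consider $\Omega\times\Z/(T+1)$. Let $a$ shift the layers, let $b$ act as $g_i$ on layer $i\ge1$ and trivially on layer $0$, and let $c$ fix exactly layer $0$. In general, call the fixed points of $c$ \emph{marked}, and substitute $a^{-i}ba^i$ for $g_i$. The new test at $\omega$ requires that some $a^i\omega$, $0\le i\le T$, is marked. If $\omega$ is marked, it also requires that the old test accepts and that, in evaluating the old words, every $g_i^{\pm1}$ leads to a marked point.

Given any action, extend the partial injections to permutations; this creates no failures. Restrict the $a^{-i}ba^i$ to the $m$ marked points, and extend them to permutations of that set. If the old test always fails on a fraction $\eta$, then at least $\eta m$ points fail the new one, while at most $(T+1)m$ pass. So the fraction of failures is at least $\eta/(T+2)$.
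\end{proof}

Let $\tau$ denote the normalized trace, and put $\|Y\|^2=\tau(Y^*Y)$. For a unitary-valued function $g$ on $\F_2^\Lambda$, let $\hat g(a)=\E_s(-1)^{a\cdot s}g(s)$. Then
\begin{equation}\label{fourier}
\sum_a(-1)^{a\cdot t}\hat g(a)^*\hat g(a)=\E_s\,g(s)^*g(s+t).
\end{equation}
We abbreviate an ordered product $X_1^{s_1}X_2^{s_2}\cdots$ to $X^s$. The next lemma is a standard kind of stability estimate.

\begin{lemma}\label{round}
Let $X_1,\dots,X_\Lambda$ be unitary matrices with $\|X_i^2-1\|\le\eta$ and $\|X_iX_j-X_jX_i\|\le\eta$, where $\eta\le2$. There are commuting self-adjoint involutions $Y_i$ on the same space with $\|X_i-Y_i\|=O(\Lambda^2\sqrt\eta)$.
\end{lemma}

\begin{proof}
Put $g(s)=X^s$, so that $\|g(s+t)-g(s)g(t)\|\le\Lambda^2\eta$. The positive matrices $N_a=\hat g(a)^*\hat g(a)$ sum to $1$, and \eqref{fourier} is within $\Lambda^2\eta$ of $g(t)$. By Parseval's identity, $\sum\tau(N_a^2)\ge1-2\Lambda^2\eta$. De la Salle \cite{dlS} proved that if positive matrices $N_a$ sum to $1$ and $\sum\tau(N_a^2)>1-\delta$, then there are projections $P_a$ summing to $1$ with $\sum\|N_a-P_a\|^2<9\delta$. The representation $Y(t)=\sum(-1)^{a\cdot t}P_a$ therefore satisfies $\E_t\|Y(t)-g(t)\|=O(\Lambda^2\sqrt\eta)$. Take $Y_i=Y(e_i)=Y(t)^*Y(t+e_i)$, compare it with $g(t)^*g(t+e_i)$, and average over $t$.
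\end{proof}

{\bf The game.} We use the theorem of Bowen, Chapman and Vidick \cite[Theorems~1.1 and~2.31]{BCV}. It gives a polynomial-time algorithm that turns $M$ into the description of a game with the following properties.
\begin{itemize}
\item Two questions are sampled using fair coins. Each is answered by a bit string of prescribed length, some of whose coordinates are called \emph{readable}. Sampling and deciding whether to accept take polynomial time. For fixed questions and fixed readable bits, the accepted pairs of answers form an affine space over $\F_2$, possibly empty.
\item A strategy assigns to each question $x$ commuting self-adjoint involutions, one for each answer bit, on a common finite-dimensional space. If $P^x_a$ are their joint spectral projections, the questions $x,x'$ receive the answers $a,a'$ with probability $\tau(P^x_aP^{x'}_{a'})$. If $M$ does not halt, every strategy loses with probability at least $\frac12$.
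\item If $M$ halts, some strategy never loses and consists of signed permutation matrices. Those for readable bits are diagonal, and those for questions that can be asked together commute.
\end{itemize}
By padding with ignored bits, we take all answers in $\F_2^\Lambda$, with the same readable coordinates. Let $h\in\F_2^k$ consist of one bit selecting one of the two questions, followed by the coins. Write $x(h)$ for the selected question, so that the other is $x(h+e_1)$. Let $\Acc(h)\subset\F_2^{2\Lambda}$ be the set of accepted pairs of answers, in this order. Its elements with readable part $r$ are the solutions $c$ of a list of $2\Lambda$ equations $t\cdot c=\kappa$. We call these the \emph{equations of $(h,r)$}. Exhaustive search finds them in polynomial space.

We must force different $h$ with the same question to use the same matrices. Let $\cZ=\F_2^{2k}$, with elements $\zeta=(h,u)$, and read $u$ as an integer. Define a permutation of $\cZ$ by $\Pi(h,u)=(h',u)$, where $h'$ is $u$ steps after $h$ in the cyclic lexicographic order of $\{h'':x(h'')=x(h)\}$. For uniform $u$, the law of $h'$ is at least half the uniform law on this set.

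There are permutations ${\rm id}=\Pi_0,\Pi_1,\dots,\Pi_{4k}=\Pi$, computable in polynomial space, such that $\Pi_l\zeta$ and $\Pi_{l-1}\zeta$ always differ in at most one coordinate. This is the routing of Bene\v s \cite{Be}, which we recall. For each $\zeta$, join the pair $\{\zeta,\zeta+e_1\}$ on the left to the pair containing $\Pi\zeta$ on the right. This bipartite multigraph is $2$-regular, so its edges can be coloured $0$ and $1$ alternately along each cycle, starting from the least edge. Change the first coordinate of $\zeta$ to its colour, route the other coordinates recursively within each half of $\cZ$, and finally correct the first coordinate. Following a cycle needs polynomial space, and the recursion has depth $2k$.

{\bf The wide test.} There are generators $F_1,\dots,F_{2k}$ and signed generators $A_1,\dots,A_\Lambda$, whose signs are label bits. They act on the basis vectors $\one_\omega$. Put $U_i=A_i$ and $U_{\Lambda+i}=F_1A_iF_1$. The label of $\omega$ also contains a position $\pos(\omega)=(h,u)\in\cZ$ and a readable part $r(\omega)$. The point $\omega$ passes if the following hold, identities between words being required on $\one_\omega$.
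\begin{enumerate}
\item $F_i^2=1$, $F_iF_j=F_jF_i$ and $\pos(F_i\omega)=\pos(\omega)+e_i$.
\item $U_i^2=1$, $U_iU_j=U_jU_i$, and $U_i=(-1)^{r_i(\omega)}$ for readable $i$. Each $U_i\omega$ has the same position and readable part as $\omega$.
\item $U^t=(-1)^\kappa$ for each equation $t\cdot c=\kappa$ of $(h,r(\omega))$.
\item $A_i$ commutes with $F_j$ for $j>k$, and with a further generator $Z$. Moreover $Z\omega$ is obtained from $\omega$ by applying the flips $F_j$ along the route $(\Pi_l\pos(\omega))_l$.
\end{enumerate}
The products in (3) and (4) have factors $s_1,s_2,\dots$ that depend on the label. For each product we introduce generators $Z_1,Z_2,\dots$, signed in case (3), and require $Z_l\one_\omega=s_lZ_{l-1}\one_\omega$, with $Z_0=1$. This makes the conditions a wide test.

Suppose that $M$ halts, and let the perfect strategy act on $\mathbb C^{\Omega_0}$. On $\Omega_0\times\cZ$, let $F_i$ add $e_i$ to the position, let $Z$ apply $\Pi$, and let $A_i$ act over $(h,u)$ by the $i$th matrix of $x(h)$. Read $r$ from the diagonal matrices. Conditions (1), (2) and (4) hold. Each basis vector is a sum of joint eigenvectors of the $U_i$ belonging to accepted answers with readable part $r$, which gives (3). The auxiliary generators are signed or unsigned permutations. In (3) this is because the $U_i$ preserve the position and readable part, and in (4) because each $\Pi_l$ is a permutation.

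{\bf From an action to a strategy.} Suppose that a fraction $\eps$ of the points of some action fail. Call a quantity \emph{small} if it is at most $\poly(|M|)\eps^{c}$ for an absolute constant $c>0$. We construct a strategy whose losing probability is small. If $M$ does not halt, this forces $\eps\ge1/\poly(|M|)$, as required.

\emph{Step 1.} Put $\iota(\omega,\zeta)=F^{v}\omega$, where $v=\zeta+\pos(\omega)$. Call $(\omega,\zeta)$ \emph{good} if the point $\omega'=\iota(\omega,\zeta)$ passes, has position $\zeta$, and satisfies
\[
F_i\omega'=\iota(\omega,\zeta+e_i),\qquad Z\omega'=\iota(\omega,\Pi\zeta),\qquad A_i\omega'=\iota(\omega_i,\zeta)
\]
for all $i$, with some points $\omega_i$ such that $\pos(\omega_i)=\pos(\omega)$.

A uniform pair is bad with small probability. Indeed, $v$ is independent of $\omega$. Take $\omega_i=(F^v)^{-1}A_i\omega'$. For fixed $v$, the requirements other than that on $Z$ hold if polynomially many points $w\omega$ pass, where the words $w$ depend only on $v$. Each of these points is uniform. The requirement on $Z$ follows from the others at the pairs $(\omega,\Pi_l\zeta)$, which are also uniform.

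Choose a non-empty level set $\Omega_0$ of $\pos$ such that a uniform pair in $\Omega_0\times\cZ$ is still bad with small probability. For each $\zeta$ the map $\iota(\cdot,\zeta)$ is injective on $\Omega_0$. So the map $\omega\mapsto\omega_i$, defined for good pairs and given the sign of $A_i$ at $\omega'$, extends to a signed permutation $A_i^\zeta$ of $\Omega_0$. Let $F_i$, $Z$ and $A_i$ act on $\Omega_0\times\cZ$ by translation, by $\Pi$ and by the $A_i^\zeta$, and put $r(\omega,\zeta)=r(\iota(\omega,\zeta))$. On good pairs, $\iota$ is injective and intertwines the two actions. Hence each identity in (2)--(4) holds at a pair whenever all pairs visited in evaluating it are good.

A word of polynomial length, applied to a uniform pair, visits a bad pair with small probability. \emph{This remains true for a word in the $U_i$ that is chosen as a function of $(\zeta,r)$.} To see this, call a pair unsafe if applying some single $U_i$ to it visits a bad pair. The fraction of unsafe pairs is small. Up to its first unsafe pair, a walk keeps its value of $(\zeta,r)$. Two walks that reach the same first unsafe pair at the same time therefore use the same word, and so have the same starting pair. A union bound over the time proves the claim.

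\emph{Step 2.} Write $Y\approx Y'$ if $\E\|Y-Y'\|^2$ is small. By (4), $A_i^\zeta\approx A_i^{\zeta'}$ when $\zeta$ is uniform and $\zeta'$ is obtained either by applying $\Pi$ or by resampling $u$. By the choice of $\Pi$, the same holds when $\zeta'$ is uniform among the positions with the same question as $\zeta$. So there are representatives $\zeta_x$ with $A_i^\zeta\approx A_i^{\zeta_{x(h)}}$ for all $i$. By (2), their matrices are on average approximately commuting involutions. Lemma~\ref{round}, applied for each $x$, gives a strategy $(Y_i^x)$ on $\mathbb C^{\Omega_0}$ with $Y_i^{x(h)}\approx A_i^\zeta$.

\emph{Step 3.} For $s\in\F_2^{2\Lambda}$, let $g(s)$ be the matrix of $U^s$ over $\zeta$. Let $G(s)$ be the corresponding product of the $Y_i^{x(h)}$ and the $Y_i^{x(h+e_1)}$. Then $G(s)\approx g(s)$ and $\hat G(a,a')=P_a^{x(h)}P_{a'}^{x(h+e_1)}$. So the losing probability is $\E\sum_{c\notin\Acc(h)}\|\hat G(c)\|^2$. By Parseval's identity, it suffices to show that
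\[
\E\sum_{c\notin\Acc(h)}\|\hat g(c)\|^2=\E_{\omega,\zeta}\sum_{c\notin\Acc(h)}|\hat g(c)\one_\omega|^2
\]
is small. By \eqref{fourier}, the numbers $|\hat g(c)\one_\omega|^2$ form a probability law, under which $(-1)^{t\cdot c}$ has mean $\E_s\langle g(s)\one_\omega,g(s+t)\one_\omega\rangle$. Let $t\cdot c=\kappa$ be the $l$th equation of $(h,r(\omega,\zeta))$. By (2), (3) and the last claim of Step~1,
\[
g(s+t)\one_\omega=g(s)g(t)\one_\omega=(-1)^\kappa g(s)\one_\omega
\]
except with small probability. So this equation is violated with small probability. Summing over the $2\Lambda$ equations completes the proof. \qed

\subsection{Proof of Theorem~\ref{cost}}

After a rational affine change of $\phi$, assume that $0\le\phi\le\frac12$. Let $\cL^+=\cL\cup\{*\}$ and
\[
K=\{(q,e):q\in\cM(\cL),\ \phi(q)\le e\le1\}\subset[0,1]^{\cL^+}.
\]
This compact convex set has a computable dense sequence of rational points. Distances below are in the maximum norm.

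Put $\eps_j=2^{-2^j}$ for $j\ge0$. A \emph{claim} of level $j$ is a pair $(j,z)$ with $z\in(\eps_j\Z\cap[0,1))^{\cL^+}$. Its \emph{box} is $z+[0,\eps_j]^{\cL^+}$. Let $z^-$ be $z$ rounded down to level $j-1$, with $z^-=0$ if $j=0$. The claim is \emph{true} if $\dist(z,K)<2\eps_j$. In that case $(j-1,z^-)$ is also true, for $j\ge1$. A machine that searches the dense sequence halts exactly when the claim is true, and it can be written down in time $\poly(2^j)$. Let $\mathcal T(j,z)$ be its test from Theorem~\ref{test}.

We shall arrange claims in a $B$-ary hierarchy, with $B$ a power of two chosen below. Errors at level $j$ will be magnified exponentially in $j$, but will affect the result only at the doubly exponentially small scale $\eps_{j-1}$.

{\bf The local rule.} We list conditions on a structure, each of which can be checked in a ball of fixed radius. A point where a condition fails is a \emph{defect}, and $W$ is the number of defects.

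\emph{Cells.} There are arrows $\mathsf r$ (right) and $\mathsf u$ (up), which commute at points where both are defined. If $\mathsf rv$ is defined, each of $\mathsf u^{\pm1}$ is defined at both or neither of $v$ and $\mathsf rv$. The same holds with $\mathsf r$ and $\mathsf u$ exchanged. A \emph{corner} is a point $o$ where $\mathsf r^{-1}$ and $\mathsf u^{-1}$ are undefined. Its \emph{cell} consists of the points $\mathsf r^i\mathsf u^lo$, and is \emph{intact} if it contains no defect. By finiteness and injectivity, an intact cell is a rectangle.

At most $2W$ cells are not intact. Indeed, take the first defect of a cell in the lexicographic order of $(l,i)$. The corner is recovered from it by following $\mathsf u^{-1}$ to the end if $i=0$, and by following $\mathsf r^{-1}$ and then $\mathsf u^{-1}$ to the end if $i>0$.

\emph{Computations.} The usual local conditions on the colours make an intact cell the space--time diagram of an accepting computation of a fixed Turing machine. Its input is on the bottom row, in six tracks, each holding a string followed by an end mark. The machine checks that the tracks contain:
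\begin{enumerate}
\item a claim $(j,z)$;
\item the claim $(j-1,z^-)$, or the empty string if $j=0$;
\item a vector $\delta\in(\eps_j\Z\cap[0,1))^{\cL^+}$;
\item a second such vector $\delta'$;
\item the claim $(j,z)$ again, followed by the words of $\mathcal T(j,z)$, each preceded by a separator and spelt in the order in which its letters act;
\item one bit at the last letter of each word, these bits being accepted by the circuit of $\mathcal T(j,z)$.
\end{enumerate}
It also checks that a vector $\gamma$ of non-negative integers, which is part of the colour of the corner, satisfies
\begin{equation}\label{carry}
\gamma=B^j(z-z^-)+\delta-\delta'.
\end{equation}
Finitely many colours suffice, because $\sup_jB^j\eps_{j-1}<\infty$. A valid input of level $j$ has a diagram with $O_B(2^{cj})$ points. The exponent $c$ does not depend on $B$, since multiplication by $B^j$ is a binary shift. We now fix $B>2^c$.

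\emph{Ladders.} A ladder from one track to another is an arrow $\mathsf l$ between points of bottom rows. We require that $\mathsf l$ takes corners to corners, matches the symbols of the two tracks, and satisfies $\mathsf l\mathsf rv=\mathsf r\mathsf lv$ whenever $\mathsf lv$ is defined and the symbol is not the end mark. We require the same of $\mathsf l^{-1}$. If a ladder joins the corners of two intact cells, the two strings are equal and corresponding positions are joined. We use the following ladders.
\begin{itemize}
\item There are $B$ \emph{child} ladders, from track 2 to track 1. All of them leave each corner with non-empty track 2, and exactly one of them enters each corner.
\item There is a \emph{carry} ladder from track 4 to track 3. It leaves and enters each corner.
\item There are three \emph{generator} ladders from track 5 to track 5. Each leaves and enters each corner.
\end{itemize}

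\emph{Evaluating words.} There is an arrow $\mathsf w$ with $\mathsf wv=v$ at each separator. At a letter $s$ of a word we require $\mathsf wv=\mathsf s\,\mathsf r\,\mathsf w\,\mathsf r^{-1}v$, where $\mathsf s$ is the corresponding generator ladder or its inverse. At the last letter, the bit on track 6 must equal $\one\{\mathsf wv=v\}$.

Let $g(S)$ be the sum of $\gamma$ over all corners of $S$.

\begin{lemma}\label{tower}
There is a constant $C$ with the following properties.
\begin{itemize}
\item[(i)] For every structure $S$ there is $N\ge0$ with $\dist(g(S),NK)\le CW$.
\item[(ii)] For every $x\in K$ there is a sequence of structures $S$ and integers $N\to\infty$ with $|S|\le CN$, $g(S)/N\to x$ and $W/N\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\mu_j(z)$ be $B^j$ times the number of intact cells with claim $(j,z)$, and put $N=\sum_z\mu_0(z)$. Only $O(W)$ ladders join an intact corner to a corner that is not intact. The child ladders therefore give, for a constant $C_1$ and all $j\ge1$,
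\begin{equation}\label{flow}
\sum_{z'}\Big|\mu_{j-1}(z')-\sum_{z:\,z^-=z'}\mu_j(z)\Big|\le C_1^{j+1}W.
\end{equation}
Summing \eqref{carry} and cancelling along the carry ladders gives
\begin{equation}\label{total}
g(S)=\sum_{j,z}\mu_j(z)(z-z^-)+O(W).
\end{equation}

The generator ladders act by partial injections on the intact cells with a given claim. If all the words of the test are defined at a cell, then $\mathsf w$ follows their initial segments, so the bits on track 6 are truthful and the cell passes. Otherwise some word leaves the intact cells for the first time along one of the $O(W)$ ladders above. That ladder and the position in the list of words determine the starting cell. So at most $\poly(2^j)W$ intact cells of level $j$ fail. By Theorem~\ref{test}, after increasing $C_1$,
\begin{equation}\label{false}
\sum_{z:\,(j,z)\text{ false}}\mu_j(z)\le C_1^{j+1}W .
\end{equation}

Fix $\theta$ with $|\theta|_1=1$, and let $h=\max_{x\in K}\theta\cdot x$. Put $\psi_j(z)=0$ for a false claim, and for a true claim put
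\[
\psi_j(z)=\min\Big\{h,\max_{x\text{ in the box}}\theta\cdot x\Big\}-\theta\cdot z .
\]
Then $|\psi_j|\le2\eps_j$. Since the boxes are nested, a true claim of level $j\ge1$ satisfies
\[
\theta\cdot(z-z^-)\le\psi_{j-1}(z^-)-\psi_j(z).
\]
A false claim satisfies this with $3\eps_{j-1}$ added on the right. At level $0$ we have $\theta\cdot z\le h-\psi_0(z)$, with $2$ added if the claim is false. Multiply by $\mu_j(z)$ and sum; only finitely many terms are non-zero. The terms in $\psi$ cancel up to the errors in \eqref{flow}. With \eqref{total} and \eqref{false} we obtain
\[
\theta\cdot g(S)\le hN+O(W)+5W\sum_{j\ge1}C_1^{j+1}\eps_{j-1}.
\]
The series converges and the bound is uniform in $\theta$. As $K$ is convex, (i) follows.

(ii) Choose claims $(j,z_j)$ whose boxes are nested and contain $x$. They are true, so $\mathcal T(j,z_j)$ has an action without failures on a finite set $\Omega_j$. Fix $L$, and take $N$ such that $NB^{-j}$ is a multiple of $|\Omega_j|/\eps_j$ for all $j\le L$. Use $NB^{-j}$ cells with claim $(j,z_j)$, for $0\le j\le L$. Define their generator ladders, their bits and the arrow $\mathsf w$ from disjoint copies of $\Omega_j$. Give each cell of level $j\ge1$ its own $B$ children.

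Join the cells of level $j$ in one cycle of carry ladders. Start with $\delta=0$, and let $\gamma$ and $\delta'$ be the integer and fractional parts of $B^j(z_j-z_j^-)+\delta$. The carries close up, since the length of the cycle is a multiple of $1/\eps_j$.

The only defects are the $NB^{-L}$ corners of level $L$, which no child ladder enters. Also $g(S)=Nz_L$, and $|S|=O(N\sum_j2^{cj}B^{-j})=O(N)$. Let $L\to\infty$.
\end{proof}

{\bf Letters and costs.} Fix an integer $\lambda>2C$. We allow additional idle points, and apply the rule above to the substructure on the other points. Every point now carries a letter from $\cL$ in its colour. We add finitely many arrows $\mathsf d_{a,i}$, with $a\in\cL$ and $i\ge1$, and three conditions. The arrow $\mathsf d_{a,i}$ is defined exactly at the corners with $i\le\lambda\gamma_a$. Its values have letter $a$. Every point is a value of exactly one of these arrows.

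Let $W'$ count the old and new defects, and let $m(S)\in\R_+^{\cL}$ count the letters. Then $m_a(S)=\lambda g_a(S)+O(W')$. The function $\Phi(x)=|x|_1\phi(x/|x|_1)$, with $\Phi(0)=0$, is Lipschitz on $\R_+^\cL$, and $e\ge\Phi(x)$ for $(x,e)\in NK$. By Lemma~\ref{tower}(i), for a large integer $C'$ every structure satisfies
\begin{equation}\label{structurecost}
\lambda g_*(S)+C'W'\ge\Phi(m(S)).
\end{equation}
The left side is the sum of a rational function of the $r$-balls, for some fixed $r$. Call this function the cost of a ball.

Given $q$, take the structures of Lemma~\ref{tower}(ii) for $x=(q,\phi(q))$. Eventually $|S|\le\lambda\sum_{a\in\cL}g_a(S)$. Add idle points until equality holds, and choose the letters and the new arrows so that no new defect arises. The size is then $(1+o(1))\lambda N$. So the law of the letters tends to $q$, and the average cost tends to $\phi(q)$.

Finally apply Lemma~\ref{triangles}. Give each clustering descriptor the letter of the root of its ball. Give it the cost of its ball plus $C''$ times its weight. If $C''$ is large, Lemma~\ref{triangles}(ii), \eqref{structurecost} and the Lipschitz property of $\Phi$ give part (i) of the theorem. Lemma~\ref{triangles}(i) gives part (ii). \qed

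\subsection{Proof of Theorem~\ref{aep}}

Disjoint unions show that $\cS$ is convex. Adding $o(n)$ isolated vertices shows that each of its points is the limit of the empirical laws of admissible graphs $y_n$ on exactly $n$ vertices. Let $R^*(d)$ be the right side of \eqref{formula}. It is convex and non-increasing, hence continuous for $d>d_{\min}$.

Let $p_n$ be the empirical law of $\alpha_X$. By exchangeability and the method of types, given $p_n$, any possible joint empirical law $\nu$ of $\alpha_X$ and a fixed sequence in $\cB^n$ has probability $e^{-nI(\nu)+O(\log n)}$. The same holds if $X$ is fixed and the second sequence is permuted uniformly.

Let $c<R^*(d)$. By compactness there is $\delta>0$ such that $I(\nu)>c$ whenever $|\nu_1-p|\le\delta$, $\nu_2\in\cS$ and $\langle\rho,\nu\rangle\le d+\delta$. Hence, uniformly in admissible $y$,
\[
\P\big\{|p_n-p|\le\delta,\ \rho^{(n)}(X,y)\le d+\delta\big\}\le e^{-nc+O(\log n)}.
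\]
Averaging over $Q_n$ and applying Markov's inequality gives the asserted lower bound. A union bound shows that codebooks of rate less than $c$ have distortion above $d+\delta$ with probability tending to one. Thus $R\ge R^*$.

Conversely, let $\nu$ attain $R^*(d)$. Choose $y_n$ with empirical laws tending to $\nu_2$, and let $Q_n$ be the law of a uniform relabelling of $y_n$. There are possible joint empirical laws that tend to $\nu$ in probability. So for all $d'>d$ and $\eps>0$, we have $Q_n(B(X,d'))\ge e^{-n(I(\nu)+\eps)}$ with probability tending to one. A codebook of $\lceil e^{n(I(\nu)+2\eps)}\rceil$ independent samples from $Q_n$ then has expected distortion at most $d+o(1)$. Thus $R\le R^*$.

For the last assertion, use the optimizer at $d-1/j$ in this construction, and let $j$ tend to infinity sufficiently slowly with $n$. \qed

\subsection{Proof of Theorem~\ref{main}}

Clearly (b) implies (a).

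{\bf (a) implies (c).} Let $J\subset O$ be a compact interval. Take a distortion measure with $R=f$ on a compact interval $J'\subset O$ containing $J$ in its interior. The function $R$ is convex and non-increasing, and vanishes for large $d$. So it is strictly decreasing where it is positive and finite.

For $d\in J$ we have $d>d_{\min}$. Therefore $R(d)<c$ if and only if there are a finite admissible graph, with empirical law $q$, and a coupling $\nu$ of $p$ and $q$ with $I(\nu)<c$ and $\langle\rho,\nu\rangle<d$. It suffices to consider couplings that are positive on $\cA\times\operatorname{supp}q$ and rational outside one row and one column. Since $p$ is computable, these can be listed and the strict inequalities can be confirmed. So $R$ is upper semicomputable.

Let $\nu$ be optimal at $d\in J$, so that $\langle\rho,\nu\rangle=d$. Let $-\lambda$ be a subgradient of $R$ at $d$; it is bounded uniformly on $J$. The measure $\nu$ minimizes $I+\lambda\langle\rho,\cdot\rangle$ among measures with its marginals. Moving mass from $(a,b),(a',b')$ to $(a,b'),(a',b)$ therefore gives
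\[
\nu(a,b)\nu(a',b')\le C\,\nu(a,b')\nu(a',b),
\]
where $C$ is a uniform upper bound for $e^{4\lambda\|\rho\|_\infty}$. Summing this inequality and its reverse over $(a',b')$ gives $C^{-1}\nu\le\nu^0\le C\nu$, where $\nu^0=p\otimes\nu_2$.

For $|t|\le1/(2C)$, the measure $\nu^t=\nu+t(\nu^0-\nu)$ is feasible and at least $\nu/2$. Hence
\[
\frac{d^2}{dt^2}I(\nu^t)=\sum\frac{(\nu^0-\nu)^2}{\nu^t}\le2C^2 .
\]
Its distortion is $d+t(\langle\rho,\nu^0\rangle-d)$. Since $R(\langle\rho,\nu^0\rangle)=0$, the number $\langle\rho,\nu^0\rangle$ lies to the right of $J'$, so the coefficient of $t$ is bounded away from zero. Consequently
\[
R(d+h)+R(d-h)-2R(d)\le C'h^2
\]
for all $d\in J$ and all sufficiently small $h$, uniformly in $d$. Both $R(d)$ and $C'd^2/2-R(d)$ are therefore convex on $J$. So $R$ has a Lipschitz derivative in the interior of $J$. As $J$ was arbitrary, (c) follows.

{\bf (c) implies (b).} Choose a compact interval $J'\subset O$ with rational endpoints and with $J$ in its interior. We have $f'<0$ on $O$. Choose rationals $0<T_1<T_2$ such that $T(d)=-1/f'(d)$ lies in $[T_1,T_2]$ for all $d\in J$. Put
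\[
G(T)=\min_{d'\in J'}\big(d'+Tf(d')\big).
\]
Let $d\in J$ and $T=T(d)$. Convexity gives $G(T)=d+Tf(d)$. The function $d'\mapsto d'+T'f(d')$ has a Lipschitz derivative, equal to $1-T'/T$ at $d$. Evaluating it at $d'=d-\eta(1-T'/T)$, for a small fixed $\eta>0$, gives a constant $\kappa>0$ independent of $d$ such that
\begin{equation}\label{concave}
G(T')\le d+T'f(d)-\kappa(T'-T)^2\qquad\text{for all }T'\in[T_1,T_2].
\end{equation}

Let $\cL=\cA\cup\{\circ\}$, where $\circ$ is an erasure symbol. For a large integer $A$, put $\rho_0(a,b)=A\one\{a\ne b\}$ for $b\in\cA$, and $\rho_0(a,\circ)=0$. Define
\[
u_T(b)=-T\log\sum_ap(a)e^{-\rho_0(a,b)/T}.
\]
For every $\nu\in\cM(\cA\times\cL)$ with $\nu_1=p$ and every $T>0$, the Gibbs variational inequality gives
\begin{equation}\label{gibbs}
TI(\nu)+\langle\rho_0,\nu\rangle\ge\langle u_T,\nu_2\rangle .
\end{equation}
Equality holds if each conditional law $\nu(a\,|\,b)$ is proportional to $p(a)e^{-\rho_0(a,b)/T}$.

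Let $\nu_T$ be the law on $\cA\times\cA$ proportional to $p(a)e^{-\rho_0(a,b)/T}$. Its first marginal is $p$. We have $u_T(\circ)=0$, and $u_T(b)=-T\log(p(b)+(1-p(b))e^{-A/T})$ for $b\in\cA$. So as $A\to\infty$, uniformly on $[T_1,T_2]$, we have $I(\nu_T)\to H(p)$ and $\partial_T^2u_T\to0$. Fix $A$ such that $I(\nu_T)>\max_Jf$ and $|\partial_T^2u_T|\le2\kappa$ on $[T_1,T_2]$. Define
\[
\phi(q)=\max_{T\in[T_1,T_2]}\big(G(T)-\langle u_T,q\rangle\big),\qquad q\in\cM(\cL).
\]
This function is convex and Lipschitz. It is upper semicomputable, since $G$ is, and since the maximum of a Lipschitz function can be bounded using finer and finer rational grids.

Apply Theorem~\ref{cost} to $\phi$. For a clustering descriptor $\beta$ with letter $\ell(\beta)$ and cost $c(\beta)$, put
\[
\rho(a,\beta)=\rho_0(a,\ell(\beta))+c(\beta).
\]
Passing from descriptors to letters cannot increase mutual information. Conversely, for each $q$ there is a law in $\cS$ with letter law $q$ and mean cost $\phi(q)$. Drawing the descriptor from this law, given its letter and independently of the source, leaves the mutual information unchanged. Theorems~\ref{aep} and~\ref{cost} therefore give
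\begin{equation}\label{reduced}
R(d)=\min\big\{I(\nu):\nu\in\cM(\cA\times\cL),\ \nu_1=p,\ \langle\rho_0,\nu\rangle+\phi(\nu_2)\le d\big\}.
\end{equation}

Fix $d\in J$ and $T=T(d)$. By \eqref{gibbs} and the definition of $\phi$, every $\nu$ in \eqref{reduced} satisfies $d+TI(\nu)\ge G(T)=d+Tf(d)$. Hence $R(d)\ge f(d)$.

For the reverse inequality, put $s=f(d)/I(\nu_T)\in(0,1)$ and $\nu=s\nu_T+(1-s)\,p\otimes\delta_\circ$. Then $I(\nu)=f(d)$, and \eqref{gibbs} is an equality at $T$. So the line $T'\mapsto T'f(d)+\langle\rho_0,\nu\rangle$ is tangent at $T$ to the function $T'\mapsto\langle u_{T'},\nu_2\rangle$. By the bound on the second derivative,
\[
\langle u_{T'},\nu_2\rangle\ge T'f(d)+\langle\rho_0,\nu\rangle-\kappa(T'-T)^2\qquad\text{for all }T'\in[T_1,T_2].
\]
Subtracting this from \eqref{concave} gives $\phi(\nu_2)\le d-\langle\rho_0,\nu\rangle$. So $\nu$ competes in \eqref{reduced}, and $R(d)\le f(d)$. \qed

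\end{document}
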